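# VoteMix: The Sharp Sparsity Threshold for Taming an Arbitrary Sensing Matrix by a Mixer

Claude

*Autonomous unpublished manuscript*

## Abstract

A highly coherent sensing matrix can sometimes be repaired by multiplying it on the right by an invertible *mixer* before running basis pursuit. We ask how much the best mixer can guarantee when it is tailored to the matrix. For $p\times n$ matrices of full spark with fixed aspect ratio $\alpha=n/p>1$, the largest sparsity that can always be reached is
$$(1+o(1))\frac{\log n}{\log\alpha}.$$
For $p=n^\beta$ we locate it among five consecutive integers. The threshold is attained by VoteMix, a mixer computable in randomized polynomial time that needs no assumption on coherence or conditioning. Above the threshold, there is an open set of matrices on which every mixer fails, even when followed by oracle thresholding. For fixed $\alpha$, a single signal distribution defeats all mixers with probability arbitrarily close to one. Earlier lower bounds for preconditioned basis pursuit assume that the preconditioner does not see the sensing matrix.

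## 1 Introduction

In its noiseless form, compressed sensing is the task of finding a $k$-sparse $x\in\mathbb R^n$ from
$$y=Ax,\qquad A\in\mathbb R^{p\times n},\quad p<n. \tag{1}$$
Basis pursuit succeeds when the mutual coherence $\mu(A)$, the largest absolute cosine between two columns, is small (Donoho & Elad, 2003). Matrices from imaging, channel estimation and genomics are often far from this regime.

The DogRot paper (DogRot, n.d.) treats such highly ill-conditioned matrices with an invertible mixer $Q$. With basis pursuit as the solver, its decoder is
$$\hat z\in\arg\min\{\|z\|_1: AQz=y\},\qquad \hat x=Q\hat z, \tag{2}$$
followed by hard thresholding of $\hat x$. That paper sets aside the search for the best $Q$ as intractable and uses the identity plus a skew-symmetric Gaussian matrix.

We ask what the best $Q$ would deliver. *Up to which sparsity can every sensing matrix be tamed by some mixer?*

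The DogRot paper describes ill-conditioning by four features: aspect ratio, size, coherence and heavy-tailed correlations. We show that up to sparsity about $\log p/\log(n/p)$, a suitable mixer makes the last two irrelevant. We then show that this level is optimal, including its leading constant.

## 2 Background: Sparse Signal Recovery Through a Mixer

We first make the question precise and then compare it with earlier work.

### 2.1 Tamable Sensing Matrices

A matrix has *full spark* if any $p$ of its columns are linearly independent. Equivalently, any $p$ coordinates of a vector in its row space $\operatorname{row}(A)$ can be prescribed freely. Almost every matrix has this property, and it allows $\mu(A)$ to be arbitrarily close to $1$.

Write $W=Q^{-1}$. When $y=Ax$, the possible outputs of (2) form the set
$$\mathcal X(x)=\arg\min\{\|Wu\|_1: Au=Ax\}. \tag{3}$$

**Definition 2.1 (Taming).** Let $x$ have support $S$.

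- **Recovery:** the mixer *recovers* $x$ if $\mathcal X(x)=\{x\}$.
- **Location:** it *locates* $x\ne0$ if $\min_{i\in S}|\hat x_i|>\max_{i\notin S}|\hat x_i|$ for all $\hat x\in\mathcal X(x)$. This says that an oracle threshold returns $S$.
- **Taming level:** $k^\star(n,p)$ is the largest $k$ such that every full-spark $A\in\mathbb R^{p\times n}$ has a mixer recovering all $k$-sparse signals.

The mixer may depend on $A$ in any way, but not on $y$. We also speak of recovery when $W$ in (3) is rectangular. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $e_i$ is the $i$-th standard basis vector.

### 2.2 Prior Arts

Invertible left preconditioners (Elad, 2007; Jia & Rohe, 2015) do not change (3). Nouraie & Muller (2026) compare left and right transforms, with results for matrices of full column rank. Feng (2026) also uses the skew-symmetric rotator, for MRI.

The closest work is by Kelner, Koehler, Meka and Rohatgi, who study (3) for matrices with independent $\mathcal N(0,\Sigma)$ rows. Their positive results for change of basis need structure in $\Sigma$, such as low treewidth (Kelner et al., 2021) or few outlying eigenvalues (Kelner et al., 2023).

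Their lower bounds allow $W$ to depend on $\Sigma$, but not on $A$. They give failure with $o(n)$ measurements at polylogarithmic sparsity, first for a signal depending on $W$ (Kelner et al., 2021) and then for a fixed signal distribution (Kelner et al., 2022). For rectangular $W$, the latter result covers $\exp(k/\log^{10}n)$ rows and has failure probability $1/2-o(1)$.

Our converse allows $W$ to depend on $A$ and applies at every fixed measurement rate $1/\alpha<1$. It covers $\alpha^{(1-o(1))k}$ rows, which is the optimal exponent, with failure probability near one. In exchange, we give no polynomial bound on the conditioning of the hard matrices, which Kelner et al. (2021) do.

We borrow three ideas from those papers:

- placing the rows of $A$ near the kernel of a sparse matrix;
- combining rows of that sparse matrix with a random sparse vector to form hard signals;
- a subspace argument for robustness to deleted rows.

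Our construction uses the support guessing of information set decoding (Prange, 1962). To our knowledge, it was not known that this guessing can be carried out by one fixed change of basis.

## 3 Reaching the Limit of Mixing via Majority Vote

This section states the threshold, builds a mixer attaining it, and shows that no mixer goes further.

### 3.1 Some Insights into Mixing

Suppose we guess a set $Z$ of nearly $p$ coordinates. If $Z$ contains the support of $x$, then any linear function of $x$ can be computed linearly from $y$. In particular, we can simulate the measurements of an incoherent matrix. A random guess is right with probability about $\alpha^{-k}$, and a mixer turns out to have room for about $p$ guesses. This suggests the threshold
$$\kappa=\frac{\log p}{\log\alpha},\qquad \alpha=\frac np .$$

**Theorem 3.1 (Sharp Threshold).**

*(a) Fix $\alpha_0>1$. If $\alpha\ge\alpha_0$ and $\kappa\to\infty$, then $k^\star(n,p)=(1+o(1))\kappa$.*

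*(b) Fix $\beta\in(0,1)$ and let $p=\lfloor n^\beta\rfloor$. For all large $n$,*
$$\Big\lceil \frac{\beta}{1-\beta}\Big\rceil-1\le k^\star(n,p)\le\Big\lfloor \frac{\beta}{1-\beta}\Big\rfloor+3 .$$

*If recovery is weakened to location, then (a) is unchanged and (b) holds with $4$ in place of $3$.*

Appendix E derives this from the results below. Both directions use one algebraic fact. Call a matrix *pattern-generic* if every square submatrix whose nonzero entries contain a perfect matching is nonsingular. If the zero pattern is fixed and the other entries have a joint density, this holds almost surely. It also survives small changes of the nonzero entries.

**Lemma 3.2.** *Let $C$ be pattern-generic, and let $Cx=0$ with $S=\operatorname{supp}(x)\neq\emptyset$. Then fewer than $|S|$ rows of $C$ have a nonzero entry in $S$.*

*Proof.* Suppose otherwise. For a set $R$ of such rows, let $S(R)\subseteq S$ be the set of columns they meet. Choose a minimal nonempty $R$ with $|R|\ge|S(R)|$. Every nonempty proper subset $R'$ has $|S(R')|>|R'|$. Hence $|S(R)|=|R|$, and Hall's theorem matches $R$ to $S(R)$. The resulting square submatrix is nonsingular, yet it annihilates $x_{S(R)}\ne0$. $\square$

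### 3.2 Majority-Vote Mixer

Let $A$ have full spark, and let $k\ge1$ satisfy
$$7000\,k^4\alpha^k\log^2n\le p. \tag{4}$$
Put $\ell=\lceil24k^2\log n\rceil$, $N=\lceil32k\alpha^k\log n\rceil$ and $s=2\ell N$. Then $s\le1650k^3\alpha^k\log^2n$, so $s+k\le p/(4k)$.

**Definition 3.3 (VoteMix).** Fix $E\subset[n]$ of size $s$ and let $F=[n]\setminus E$. A *voter* is a pair $j=(a,b)\in[\ell]\times[N]$. Partition $E$ into pairs $\{j',j''\}$, one for each voter.

Draw $U\in\mathbb R^{\ell\times n}$, with rows $U_a$, having independent random signs in the columns $F$ and zeros in the columns $E$. Draw independent uniform subsets $Y_1,\dots,Y_N$ of $[n]$ of size $p-s-k$. Give each voter $j=(a,b)$ three objects.

- **Guess:** the set $Z_j=(Y_b\cup E)\setminus\{j',j''\}$.
- **Vote:** a vector $r_j\in\operatorname{row}(A)$ that agrees with $U_a$ on $Z_j$ and has $r_j(j')=0$, $r_j(j'')=-1$. Put $u_j=U_a-r_j$.
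- **Test:** an independent standard Gaussian vector $c_j$ in the space $\{c\in\operatorname{row}(A):c_{Z_j}=0\}$.

For a weight $M>0$, let $W$ have rows
$$w_i=e_i\quad(i\in F),\qquad w_{j'}=\tfrac12(Mc_j+u_j),\qquad w_{j''}=\tfrac12(Mc_j-u_j).$$
The mixer is $Q=W^{-1}$.

The vote exists because $|Y_b\cup E|\le p-k$. Since $|a+b|+|a-b|=2\max(|a|,|b|)$, the penalty is
$$\|Wx\|_1=\|x_F\|_1+\sum_j\phi_j(x),\qquad \phi_j(x)=\max\big(M|c_j\cdot x|,\ |u_j\cdot x|\big). \tag{5}$$
The numbers $r_j\cdot x$ and $c_j\cdot x$ are determined by $y$. If the guess is right, then $r_j\cdot x=U_a\cdot x$ and $c_j\cdot x=0$. If it is wrong, the test usually dominates the maximum in (5), which silences the voter.

**Lemma 3.4.** *With probability at least $1-2/n$, the following hold.*

1. *$\mu(U_F)<1/(2k)$.*
2. *Every set of at most $k$ coordinates lies in at least $2k$ of the sets $Y_b$.*
3. *The matrix $C$ with rows $c_j$ has $c_j(i)\ne0$ exactly when $i\notin Z_j$, and any $k$ of its columns form a pattern-generic matrix.*

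See Appendix A for the proof. We assume these properties for the rest of Section 3.2. Choose $\theta>0$ so that property 3 survives changing each nonzero entry of $C$ by at most $\theta$, and set
$$M=k\max_j\|u_j\|_\infty/\theta. \tag{6}$$

#### 3.2.1 Invertibility

**Lemma 3.5.** *$W$ is invertible.*

*Proof.* The rows in $F$ are identity rows. Since $E\setminus\{j',j''\}\subseteq Z_j$, the submatrix $W_{E,E}$ is block diagonal. The $2\times2$ block of voter $j$ has determinant $-Mc_j(j')/2\ne0$. $\square$

#### 3.2.2 The Effect of VoteMix: Low Mutual Coherence

**Proposition 3.6.** *There is an invertible $P$ with $\mu(PAQ)<1/(2k)$.*

*Proof.* Let $\Phi\in\mathbb R^{s\times n}$ have the rows $e_{j'}+e_{j''}$ and $e_{j'}-e_{j''}-U_a$ for each voter $j=(a,b)$. The rows of $\Phi W$ are $Mc_j$ and $-r_j$, which lie in $\operatorname{row}(A)$. Thus $\Phi=P_0AQ$ for some $P_0$, of rank $s$ because $\Phi$ has rank $s$.

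The columns of $\Phi$ in $E$ are orthogonal. Those in $F$ have the same angles as in $U$. A column in $E$ and a column in $F$ have absolute cosine $(2\ell N)^{-1/2}$. Hence $\mu(\Phi)<1/(2k)$. Complete $P_0$ to an invertible matrix using sufficiently small rows. $\square$

So VoteMix, combined with a projector, meets the goal of decorrelation. This alone does not give recovery, because $Wx$ can have $k+s$ nonzero entries.

#### 3.2.3 The Essence of VoteMix: Exact Recovery

**Theorem 3.7 (Achievability).** *Under (4), VoteMix recovers every $k$-sparse signal.*

*Proof.* Let $x\neq 0$ have support $S$ with $|S|\le k$. Call voter $j$ *informed* if $S\subseteq Z_j$, and *misled* if $|u_j\cdot x|>M|c_j\cdot x|$.

For each $a$, at least $k$ voters $(a,b)$ are informed. Indeed, $S\subseteq Y_b$ for at least $2k$ values of $b$, and $S$ meets at most $k$ of the pairs $\{j',j''\}$.

We claim that fewer than $k$ voters are misled in total. If $j$ is misled, then $S\setminus Z_j\ne\emptyset$. Let $i$ maximize $|x_i|$ over this set. Since $u_j$ vanishes on $Z_j$, (6) gives
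$$|c_j\cdot x|<k\|u_j\|_\infty|x_i|/M\le\theta|x_i|.$$
Changing $c_j(i)$ by less than $\theta$ therefore makes this row orthogonal to $x$. Do this for every misled voter. Restricted to $S$, the changed rows are nonzero, form a pattern-generic matrix, and annihilate $x_S$. Lemma 3.2 proves the claim.

Now let $v\in\ker A\setminus\{0\}$. Then $c_j\cdot v=0$ and $u_j\cdot v=U_a\cdot v$. The increment $\phi_j(x+v)-\phi_j(x)$ equals $|U_a\cdot v|$ for an informed voter, is at least $-|U_a\cdot v|$ for a misled voter, and is nonnegative otherwise. For each $a$ the informed voters outnumber the misled ones, so
$$\|W(x+v)\|_1-\|Wx\|_1\ge\|Uv\|_1+\|v_F\|_1-2\|v_{S\cap F}\|_1. \tag{7}$$

We finish with the standard coherence estimate. Let $\mu=\mu(U_F)$. Pairing $Uv$ with column $i\in F$ of $U$ gives $|v_i|\le\|Uv\|_1/\ell+\mu\|v_F\|_1$. Since $\ell\ge2k$, the right side of (7) is at least $(1-2k\mu)\|v_F\|_1$. This is positive, because full spark and $|E|\le p$ force $v_F\ne0$. $\square$

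The theorem holds for all signs and amplitudes, however close the columns of $A$ are to each other.

### 3.3 The Limit of All Mixers

A converse must cope with the exact cancellations between rows that VoteMix exploits. We handle them by comparing two signals. Below, sums over $w$ run over the rows of $W$, with multiplicity.

**Lemma 3.8 (Two-Point Inequality).** *Let $W$, possibly rectangular, recover both $g+h$ and $g-h$. If $h+\omega\in\ker A\setminus\{0\}$, then*
$$\sum_{w:\ |w\cdot g|<|w\cdot h|}|w\cdot h|\ <\sum_{w:\ |w\cdot g|\le|w\cdot h|}|w\cdot\omega|. \tag{8}$$

*Proof.* Replace $h$ by $h-\varepsilon(h+\omega)$ in both signals. This keeps both observations and strictly increases both penalties. Adding the two inequalities gives
$$\sum_w\max\big(|w\cdot g|,\,|(1-\varepsilon)w\cdot h-\varepsilon w\cdot\omega|\big)>\sum_w\max\big(|w\cdot g|,|w\cdot h|\big).$$
For small $\varepsilon>0$, a term does not change if $|w\cdot g|>|w\cdot h|$. It grows by at most $\varepsilon|w\cdot\omega|$ if the two are equal, and by at most $\varepsilon(|w\cdot\omega|-|w\cdot h|)$ otherwise. $\square$

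#### 3.3.1 Untamable Matrices

Let $t\ge3$, $d\ge p$ and $0<\nu<n$ be integers with
$$\frac d\nu+\frac{2\lambda d}{n-\nu}\le1-\lambda,\qquad\text{where }\lambda=\frac{4(t-1)}{t^2}. \tag{9}$$
Let $\rho(w)$ be the $\nu$-th smallest of $|w_1|,\dots,|w_n|$.

**Lemma 3.9.** *Under (9), there are $t$-sparse vectors $h_1,\dots,h_{n-p}$, a number $K\ge1$, and a set $G_I\subseteq[n]$ for each $I\subseteq[n-p]$ with $|I|\ge n-d$, with two properties.*

*(i) For every $w\in\mathbb R^n$,*
$$\|w_{G_I}\|_\infty\le K\Big(\max_{i\in I}|w\cdot h_i|+\rho(w)\Big).$$

*(ii) For every $\delta>0$ there is a nonempty open set $\mathcal U_\delta\subset\mathbb R^{p\times n}$ as follows. For each $A\in\mathcal U_\delta$, each $I$ and each $i\in[n-p]$, some $\omega_{i,I}$ supported on $G_I$ has $\|\omega_{i,I}\|_1\le\delta$ and $h_i+\omega_{i,I}\in\ker A\setminus\{0\}$.*

The proof is in Appendix B. For large $t$, condition (9) allows $\nu$ to be barely larger than $p$. This is the source of the sharp constant.

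**Theorem 3.10 (Converse).** *Assume (9) with $d=p$, and let*
$$r=\left\lceil\frac{\log\big(np/(n-\nu)\big)}{\log(n/\nu)}\right\rceil .$$
*On a nonempty open set of matrices $A$, no mixer recovers all $(t+r)$-sparse signals.*

*Proof.* Take $A\in\mathcal U_\delta$ with $\delta=1/(nK)$, and suppose such a mixer exists.

A unique minimizer $\hat z$ of (2) has at most $p$ nonzero entries. Otherwise a null vector of $AQ$ is supported inside its support, and the $\ell_1$ norm is locally affine in that direction. Since each $e_i$ is recovered, $W$ has at most $np$ nonzero entries.

Call a row *dense* if it has fewer than $\nu$ zeros. There are fewer than $np/(n-\nu)$ dense rows. A given dense row vanishes on $r$ independent uniform coordinates with probability at most $(\nu/n)^r$. Hence some set of at most $r$ coordinates meets the support of every dense row.

Choose $g$ supported on this set with $w\cdot g\ne0$ for all dense rows. Scale it so that $|w\cdot g|>\max_i|w\cdot h_i|$ whenever $w\cdot g\ne0$. The set $J$ of rows with $w\cdot g=0$ then has $\rho(w)=0$ throughout.

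Let $\tau=\max_{w\in J,\,i}|w\cdot h_i|$, with $\tau=0$ if $J$ is empty, and fix a maximizing $i$. With $I=[n-p]$, Lemma 3.9(i) gives $\|w_{G_I}\|_\infty\le K\tau$ for $w\in J$. Both $g\pm h_i$ are $(t+r)$-sparse, so (8) yields the contradiction
$$\tau\le\sum_{w\in J}|w\cdot h_i|<\sum_{w\in J}|w\cdot\omega_{i,I}|\le nK\tau\delta=\tau .\qquad\square$$

Every nonempty open set contains full-spark matrices, so $k^\star\le t+r-1$. Taking $t=3$ and $\nu=18p$ gives the explicit bound
$$k^\star(n,p)\le2+\left\lceil\frac{\log(2p)}{\log(\alpha/18)}\right\rceil\qquad\text{for }\alpha\ge50. \tag{10}$$

#### 3.3.2 The Role of Thresholding

Call a full-spark $A$ *regular* if $A_{S^c}\sigma\notin\operatorname{range}(A_S)$ for all $|S|<p$ and all sign vectors $\sigma\in\{\pm1\}^{S^c}$. Almost every matrix is regular, since each violation confines one column to a proper affine subspace determined by the others.

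**Proposition 3.11.** *Let $A$ be regular and $k<p$. A mixer that locates every nonzero $(k+1)$-sparse signal recovers every $k$-sparse signal.*

The proof is in Appendix C. Thus even an oracle threshold gains at most one unit of sparsity. Tardivel & Bogdan (2018) proved a related necessity result for thresholded $\ell_1$ methods without a mixer.

#### 3.3.3 The Role of Randomness and Redundancy

The bad signal in Theorem 3.10 depends on the mixer. A random mixer such as DogRot might therefore still succeed on each fixed signal with high probability. The next result rules this out, and it also allows extra rows.

**Theorem 3.12 (Strong Converse).** *Fix $\alpha>1$ and $\eta\in(0,1)$. Let $n$ be sufficiently large, $p=\lfloor n/\alpha\rfloor$ and $m\ge n$. There are a nonempty open set $\mathcal U\subset\mathbb R^{p\times n}$ and a distribution $\mathcal D$ on signals of sparsity at most $(1+\eta)\log m/\log\alpha$ such that*
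$$\mathbb P_{x\sim\mathcal D}\{W\text{ recovers }x\}\le\eta\qquad\text{for all }A\in\mathcal U,\ W\in\mathbb R^{m\times n}.$$

The proof is in Appendix D. For $m=n$ this gives an abrupt transition. Just below $\log n/\log\alpha$, one mixer recovers every signal. Just above it, every mixer fails on nearly all signals drawn from $\mathcal D$.

The constant is also sharp for $2n\le m\le n^{O(1)}$. In Definition 3.3, take $E=\emptyset$ and $Z_j=Y_b$ with $|Y_b|=p-k$, drop the conditions at $j',j''$, and append the $s$ voter rows to $I_n$. The proofs of Lemma 3.4 and Theorem 3.7 then need only $4k^2\le p$. They give recovery with $n+O(k^3\alpha^k\log^2n)$ rows.

### 3.4 Practical Implementation

> **Algorithm 1** Sparse signal recovery with VoteMix
>
> **Input:** full-spark $A$, a level $k$ satisfying (4), observations $y$.
>
> 1. Draw $U$, the sets $Y_b$ and the tests $c_j$. Solve for the votes $r_j$.
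> 2. Set $M$ by (6) and form $Q=W^{-1}$.
> 3. Solve (2) and return $Q\hat z$.

Steps 1 and 2 do not use $y$. For rational $A$ they take randomized polynomial time, as follows.

Draw $c_j$ as a combination of an integer basis of its subspace, with independent coefficients uniform on $[n^{2k+3}]$. Property 3 of Lemma 3.4 asks that at most $kn^{2k}$ nonzero polynomials of degree at most $k$ do not vanish. By the Schwartz–Zippel lemma, it fails with probability at most $1/n$. The nonzero minors of $C$ are now integers. If $C_{\max}$ bounds the absolute entries, then $\theta^{-1}=2k\cdot k!\,(C_{\max}+1)^k$ is valid, so $M$ has polynomial bit length.

At these sparsities, guessing supports directly also takes polynomial time. Our result concerns what a change of basis can achieve, and we claim no faster decoder.

## 4 Applications

We report no experiments. We record three consequences for settings like those of the DogRot paper.

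**Low-pass Fourier sampling.** Let $p=2f+1$, and let $A$ record the real and imaginary parts of the Fourier coefficients of $x$ up to frequency $f$. A nonzero trigonometric polynomial of degree $f$ has at most $2f$ zeros, so $A$ has full spark. For fixed $\alpha$, mixed basis pursuit therefore recovers $(1-o(1))\log n/\log\alpha$ spikes with arbitrary signs, even on adjacent grid points.

**Channel modeling.** The DogRot paper uses $40\times6552$ matrices with five or ten paths. Here $\alpha/18=9.1$ and $9.1^2>80$, so (10) gives $k^\star\le4$. This is a worst-case statement about signed signals at that size. A guarantee for five paths must use more about the matrix or the signal.

**DogRot itself.** Its mixer is $Q=I+\Omega$, where $\Omega$ is skew-symmetric with independent $\mathcal N(0,\epsilon)$ entries below the diagonal.

**Corollary 4.1.** *Let $A$ be regular, $p\ge2$ and $\epsilon>0$. Almost surely, DogRot fails to locate some $2$-sparse signal.*

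*Proof.* Each entry of $(I+\Omega)^{-1}=I-\Omega+O(\|\Omega\|^2)$ is a rational function of $\Omega$ that is not identically zero. So $Q^{-1}e_1$ almost surely has $n>p$ nonzero entries, and $e_1$ is not recovered. Apply Proposition 3.11 with $k=1$. $\square$

This worst-case failure is compatible with the gains reported for DogRot on particular data.

## 5 Conclusion

We determined the worst-case power of mixing before basis pursuit. Every full-spark matrix can be tamed up to sparsity $(1-o(1))\log p/\log(n/p)$, and the leading constant cannot be improved, even with thresholding. At fixed aspect ratio, randomizing the mixer does not help either.

Some questions remain. Our results concern noiseless data and exact arithmetic, and the constant in (4) makes the construction an asymptotic one. We do not know the best noise sensitivity of a taming mixer, or whether the converse holds for polynomially conditioned matrices. The lower-order terms of $k^\star$ are also open.

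## References

- DogRot (n.d.). DogRot: Taming highly ill-conditioned sensing matrix in sparse signal recovery by random Gaussian rotator. Manuscript.
- D. Donoho and M. Elad (2003). Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *PNAS* 100(5).
- M. Elad (2007). Optimized projections for compressed sensing. *IEEE Trans. Signal Process.* 55(12).
- S. Feng (2026). Coherence-minimized sensing matrix design for MRI reconstruction via dual-space projection optimization. arXiv:2605.01753.
- A. Hoffman (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49(4).
- J. Jia and K. Rohe (2015). Preconditioning the Lasso for sign consistency. *Electron. J. Stat.* 9(1).
- J. Kelner, F. Koehler, R. Meka and D. Rohatgi (2021). On the power of preconditioning in sparse linear regression. *FOCS*. arXiv:2106.09207.
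- J. Kelner, F. Koehler, R. Meka and D. Rohatgi (2022). Distributional hardness against preconditioned Lasso via erasure-robust designs. arXiv:2203.02824.
- J. Kelner, F. Koehler, R. Meka and D. Rohatgi (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.
- A. Marcus, D. Spielman and N. Srivastava (2015). Interlacing families IV: Bipartite Ramanujan graphs of all sizes. arXiv:1505.08010.
- M. Nouraie and S. Muller (2026). Decorrelation before variable selection: Left and right transforms and their trade-off. arXiv:2611.20420.
- E. Prange (1962). The use of information sets in decoding cyclic codes. *IRE Trans. Inform. Theory* 8(5).
- R. M. Tanner (1984). Explicit concentrators from generalized $N$-gons. *SIAM J. Algebraic Discrete Methods* 5(3).
- P. Tardivel and M. Bogdan (2018). On the sign recovery by LASSO, thresholded LASSO and thresholded Basis Pursuit Denoising. arXiv:1812.05723.

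# Appendix

## A Proof of Lemma 3.4

*Property 1.* By Hoeffding's inequality, two given columns of $U_F$ have absolute cosine at least $1/(2k)$ with probability at most $2e^{-\ell/(8k^2)}\le2n^{-3}$. A union bound gives failure probability at most $1/n$.

*Property 2.* Since $s+2k\le p/(2k)$, a fixed $k$-set lies in $Y_b$ with probability at least
$$\Big(\frac{p-s-2k}{n}\Big)^k\ge\alpha^{-k}\Big(1-\frac1{2k}\Big)^k\ge\frac{\alpha^{-k}}2 .$$
The number of sets containing it has mean at least $16k\log n$. By Chernoff's bound, it falls below half its mean with probability at most $n^{-2k}$. There are at most $n^k$ sets of size $k$, so the failure probability is at most $1/n$.

*Property 3.* If $|S|\le k$, then $|Z_j\cup S|\le p$. By full spark, restriction to $S\setminus Z_j$ maps $\{c\in\operatorname{row}(A):c_{Z_j}=0\}$ onto $\mathbb R^{S\setminus Z_j}$. Given the guesses, the entries $c_j(i)$ with $i\in S\setminus Z_j$ therefore have a joint density, over all $j$. So the property holds almost surely. $\square$

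## B Proof of Lemma 3.9

Note that (9) implies $p\le d<\nu$.

**Expansion.** For every $n$ and $t\ge3$, there is a $t$-regular bipartite multigraph with $n$ vertices on each side whose nontrivial eigenvalues are at most $2\sqrt{t-1}$ in absolute value (Marcus et al., 2015, Theorem 1.1). Identify its left vertices with coordinates. Let $\Gamma(S)$ be the neighborhood of $S\subseteq[n]$. Regularity gives $|\Gamma(S)|\ge|S|$.

Let $S\ne\emptyset$ and $\sigma=|S|/n$. Apply Cauchy–Schwarz to the numbers of edges from $S$ to each right vertex. This gives Tanner's (1984) bound
$$t^2|S|^2\le|\Gamma(S)|\cdot t^2|S|\big(\sigma+\lambda(1-\sigma)\big).$$
If $0<|S|<n$ and $|\Gamma(S)|-|S|<d$, rearranging yields
$$1-\lambda<\frac d{n-|S|}+\frac{\lambda d}{|S|}.$$
By (9), this is impossible for $(n-\nu)/2\le|S|\le n-\nu$. Therefore
$$|S|\le n-\nu\ \text{ and }\ |\Gamma(S)|-|S|<d\quad\Longrightarrow\quad|S|<\frac{n-\nu}2. \tag{11}$$

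**Deleting $p$ right vertices.** For a set $D$ of right vertices, let $\psi_D(S)=|\Gamma(S)\setminus D|-|S|$. This function is submodular. We find $D$ of size $p$ with
$$\psi_D(S)\ge0\quad\text{whenever }|S|\le n-\nu. \tag{12}$$

The empty set satisfies (12). Suppose $D$ satisfies it and $|D|<p$. Call $S$ *tight* if $|S|\le n-\nu$ and $\psi_D(S)=0$. By (11), tight sets have size below $(n-\nu)/2$. So (12) applies to the union and the intersection of two tight sets, and submodularity shows that the union is tight.

The union $S^*$ of all tight sets is thus tight, and
$$|\Gamma(S^*)\cup D|=|S^*|+|D|<n.$$
Add to $D$ any right vertex outside $\Gamma(S^*)\cup D$. This leaves $\psi_D$ unchanged on tight sets and lowers it by at most one elsewhere, so (12) persists.

Index the remaining right vertices by $[n-p]$. Let $h_i$ be supported exactly on the neighbors of $i$, with values chosen so that the matrix $H$ with rows $h_i$ is pattern-generic.

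**Property (i).** Fix $I$, and let $V$ be the set of $w\in\ker H_I$ with at least $\nu$ zeros. If $w\in V$ has support $S\ne\emptyset$, Lemma 3.2 gives $|\Gamma(S)\cap I|<|S|$. Hence $|\Gamma(S)|-|S|<n-|I|\le d$, and (11) gives $|S|<(n-\nu)/2$.

As in Kelner et al. (2022), it follows that $V$ is a subspace, since a sum of two members still has at least $\nu$ zeros. The support of a generic member of $V$ contains the supports of all members. Let $G_I$ be its complement. Then $|G_I|>(n+\nu)/2>\nu$.

For each set $Z$ of $\nu$ coordinates, the seminorm $\|w_{G_I}\|_\infty$ vanishes wherever the seminorm $\|H_Iw\|_\infty+\|w_Z\|_\infty$ does. In finite dimensions the first is therefore at most a constant times the second. Let $K\ge1$ bound these finitely many constants. Taking $Z$ to be the positions of the $\nu$ smallest entries of $w$ proves (i).

**Property (ii).** By Lemma 3.2 and (12), every nonzero vector in $\ker H$ has fewer than $\nu$ zeros. Let $A_0$ have $p$ independent rows in $\ker H$. Then each column submatrix $(A_0)_{G_I}$ has rank $p$.

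For $A$ near $A_0$, define $\omega_{i,I}$ to be $-(A_{G_I})^{+}Ah_i$ on $G_I$ and zero elsewhere. Then $A(h_i+\omega_{i,I})=0$. Each $\omega_{i,I}$ is continuous in $A$ and vanishes at $A_0$, while $h_i\ne0$. A small neighborhood of $A_0$ serves as $\mathcal U_\delta$. $\square$

## C Proof of Proposition 3.11

Let $\operatorname{val}(x)$ be the optimal value in (3). It is a seminorm, hence continuous, and
$$\mathcal X(x)=\big\{u:\ Au=Ax,\ \ \sigma\cdot Wu\le\operatorname{val}(x)\ \text{ for all }\sigma\in\{\pm1\}^n\big\}.$$
Hoffman's (1952) theorem says that the distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation. The constant depends only on the constraint matrix. Consequently, if $x_\varepsilon\to x$, every $\hat x\in\mathcal X(x)$ is a limit of points of $\mathcal X(x_\varepsilon)$.

Let $x$ have support $S$ with $|S|\le k$, and take $\hat x\in\mathcal X(x)$. For $j\notin S$, the signal $x+\varepsilon e_j$ is located. Letting $\varepsilon\to0$ gives $|\hat x_j|\ge|\hat x_l|$ for all $l\notin S$. Since $j$ was arbitrary, all entries of $\hat x$ outside $S$ have the same magnitude.

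If this magnitude were positive, $A(\hat x-x)=0$ would contradict regularity. So $\hat x$ is supported on $S$, and full spark gives $\hat x=x$. $\square$

## D Proof of Theorem 3.12

**Parameters.** Choose $\zeta\in(1,\alpha)$ with $(1+\eta/2)\log(\alpha/\zeta)\ge\log\alpha$. Put $\nu=\lfloor\zeta p\rfloor$ and $d=\lfloor\sqrt\zeta\,p\rfloor$. For a large constant $t$ and all large $n$, condition (9) holds. Also $d-p\ge\gamma n$ for a constant $\gamma>0$.

Let $\varepsilon=\eta^2/8$. Choose constant integers $L,B$ with $2^{-L}\le\eta^2/2$ and $(1-\gamma)^B\le\varepsilon$. Set
$$r=\left\lceil\frac{\log(m/\varepsilon)}{\log(\alpha/\zeta)}\right\rceil,\qquad\delta=\frac{\varepsilon}{2KmLB},\qquad\mathcal U=\mathcal U_\delta .$$

**The distribution.** Define
$$x^\sigma=\frac m\varepsilon\sum_{l=1}^r\xi_le_{i_l}+\sum_{a=1}^L\sigma_af_a,\qquad f_a=\sum_{b=1}^B\xi_{ab}h_{i_{ab}}.$$
All variables are independent and uniform, with $\xi_l,\xi_{ab}\in[-1,1]$, $i_l\in[n]$, $i_{ab}\in[n-p]$ and $\sigma\in\{\pm1\}^L$. Let $\mathcal D$ be the law of $x^\sigma$. The sparsity is at most $r+LBt$, which is at most $(1+\eta)\log m/\log\alpha$ for large $n$.

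We will use that, for $\xi$ uniform on $[-1,1]$, $a\ne0$ and any $c$,
$$\mathbb P\{|a\xi+c|\le u|a|\}\le u. \tag{13}$$

**Two signals are rarely both recovered.** Fix $A\in\mathcal U$, $W$, and sign vectors $\sigma\ne\sigma'$. Put $g=(x^\sigma+x^{\sigma'})/2$ and $h=(x^\sigma-x^{\sigma'})/2$. The vector $h$ is a signed sum of the blocks $f_a$ with $\sigma_a\ne\sigma'_a$, and $g$ involves none of these blocks. So $g$ and $h$ are independent. Let $\Lambda$ be the left side of (8).

For $i\in[n-p]$, define
$$\tau_i=\max\big\{|w\cdot h_i|:\ w\text{ a row of }W,\ \ \varepsilon|w\cdot h_i|>|w\cdot g|\big\},$$
with $\max\emptyset=0$. Let $I$ consist of the $n-d$ indices with the smallest $\tau_i$, breaking ties by index. Let $\tau=\max_{i\in I}\tau_i$. These objects depend only on $g$. We consider three events.

1. *Every row has $\rho(w)\le|w\cdot g|$.* Fix a row with $\rho(w)>0$. Except with probability $(\nu/n)^r\le\varepsilon/m$, some $i_l$ has $|w_{i_l}|\ge\rho(w)$. In that case (13) bounds the probability of $|w\cdot g|<\rho(w)$ by $\varepsilon/m$. The event therefore fails with probability at most $2\varepsilon$.

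2. *$\Lambda\ge\varepsilon\tau$.* Condition on $g$ and assume $\tau>0$. Except with probability $(1-\gamma)^B\le\varepsilon$, some index $i$ used in $h$ lies outside $I$. Take the first such index and a row $w$ attaining $\tau_i\ge\tau$. By (13), except with probability $\varepsilon$,
$$|w\cdot h|>\varepsilon|w\cdot h_i|>|w\cdot g|.$$
This row then contributes at least $\varepsilon\tau$ to $\Lambda$. The event fails with probability at most $2\varepsilon$.

3. *Whenever $|w\cdot g|=|w\cdot h|$, both are zero.* Given $g$ and the indices, $w\cdot h$ is identically zero or has a density. So this holds almost surely.

Form $\omega$ from $h$ by replacing each $h_i$ with $\omega_{i,I}$. It is supported on $G_I$ and has $\|\omega\|_1\le LB\delta$. The vector $h+\omega$ is a combination of nonzero null vectors of $A$ with independent continuous coefficients, so it is almost surely nonzero.

Assume all these events hold. A row with $|w\cdot g|\le|w\cdot h|$ then has $\rho(w)\le|w\cdot g|\le\Lambda$. By the definition of $\tau$,
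$$\max_{i\in I}|w\cdot h_i|\le\max\big(\tau,\ |w\cdot g|/\varepsilon\big)\le\Lambda/\varepsilon .$$
Lemma 3.9(i) gives $\|w_{G_I}\|_\infty\le2K\Lambda/\varepsilon$. The right side of (8) is thus at most
$$m\cdot\frac{2K\Lambda}{\varepsilon}\cdot LB\delta=\Lambda,$$
so the strict inequality (8) fails. Hence $x^\sigma$ and $x^{\sigma'}$ are both recovered with probability at most $4\varepsilon$.

**Second moment.** Let $\pi$ be the probability over $\sigma$ that $x^\sigma$ is recovered, given all other variables. Taking $\sigma,\sigma'$ independent and uniform,
$$(\mathbb E\pi)^2\le\mathbb E\pi^2\le\mathbb P\{\sigma=\sigma'\}+4\varepsilon\le\eta^2.\qquad\square$$

## E Proof of Theorem 3.1

**Part (a).** Since $\kappa\to\infty$ and $\alpha\ge\alpha_0$, we have $p\to\infty$ and $\kappa=O(\log p)$, and eventually $n\le p^2$. Fix $\eta\in(0,1)$ and let $k=\lfloor(1-\eta)\kappa\rfloor$. The left side of (4) is $O(p^{1-\eta}\log^6p)$, so Theorem 3.7 eventually gives $k^\star\ge k$.

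For the upper bound, fix $\zeta\in(1,\alpha_0)$ and take $d=p$, $\nu=\lfloor\zeta p\rfloor$. Then $d/\nu\to1/\zeta<1$, and $d/(n-\nu)$ and $n/(n-\nu)$ are bounded. So (9) eventually holds with a constant $t$. Moreover,
$$\log(n/\nu)\ge\Big(1-\frac{\log\zeta}{\log\alpha_0}\Big)\log\alpha.$$
Theorem 3.10 gives
$$k^\star\le\frac{\kappa}{1-\log\zeta/\log\alpha_0}+O(1).$$
Let $\eta\to0$ and $\zeta\to1$.

**Part (b).** Every fixed positive integer $k<\beta/(1-\beta)$ satisfies (4) for large $n$, which gives the lower bound. The fraction in (10) tends to $\beta/(1-\beta)$. Its ceiling is therefore eventually at most $\lfloor\beta/(1-\beta)\rfloor+1$, which gives the upper bound.

**Location.** Recovery implies location, so the lower bounds persist. The open set in Theorem 3.10 contains a regular matrix, and eventually $t+r<p$. By Proposition 3.11, no mixer for this matrix locates all nonzero $(t+r+1)$-sparse signals. The upper bounds thus increase by at most one. $\square$
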